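# Exact Feasibility and Exact Constraint Reduction for Semidefinite Optimization Problems Are Not Strongly Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that no strongly polynomial algorithm decides whether a semidefinite optimization problem is feasible, or whether a given constraint block is inactive. The result is unconditional. It holds for blocks of order two, and the feasibility statement also holds for convex quadratic constraints. We use the usual arithmetic model: each data entry is a single rational number, its length is not supplied, and there is no rounding operation. Coin tosses and square roots are allowed. The lower bound is a fixed power of an algebraic degree. It is $\nu^{\Omega(m)}$ for $m$ variables and blocks of order $\nu$, and it reaches $2^{\Omega(n^2)}$ for one dense block of order $n$. We also consider algorithms that use no square roots but may create numbers of any size. If factoring is hard on average for polynomial size circuits, or if the $\tau$-conjecture holds, then these algorithms need superpolynomially many operations. Under either assumption, semidefinite feasibility is not in polynomial time over the real numbers.

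**Keywords:** semidefinite programming, constraint reduction, strongly polynomial algorithms, lower bounds, algebraic degree, real number model, second-order cone programming, convex quadratic constraints.

**AMS Classification:** 90C22, 90C60, 68Q17

## 1 Introduction

In this work, we establish lower bounds for two exact questions about a semidefinite program (SDP): whether it is feasible, and whether one of its constraint blocks can be discarded because it is inactive.

Constraint reduction saves work by ignoring constraints that do not affect the solution. Tits, Absil, and Woessner [25] developed it for *primal-dual* interior point methods for linear programming (LP). Park and O'Leary [18] extended it to block diagonal SDP and proved an iteration bound of $O(n\ln(\epsilon_0/\epsilon))$. Their method classifies blocks by thresholds that change at every iteration. It is natural to ask whether the classification can be made exact, at a cost that depends only on the dimensions.

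For LP there is a long line of such results. Megiddo [14] and Clarkson [6] obtained costs linear in the number of constraints when the number of variables is fixed. Tardos [24] and Vavasis and Ye [27] removed the dependence on the right-hand side and the objective. Strongly polynomial algorithms for general LP were announced in 2026; see [29].

For SDP, Porkolab and Khachiyan [19] decide feasibility with a number of operations that is $n^{O(\min(m,n^2))}$ up to a polynomial factor. Ramana [20] placed the problem in $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$ in the model of Blum, Shub, and Smale [3]. Tarasov and Vyalyi [23] showed that it can express comparisons between arithmetic circuits. Tiwari [26] solved the special case of sums of square roots of integers with a number of operations polynomial in the bit length. More recently, Meiburg [15] gave upper bounds in the counting hierarchy, and Elder [7] examined the relation to square root comparison. Mohammad-Nezhad, Sampourmahani, and Terlaky [16] obtained local superlinear convergence without strict complementarity, under a regularity condition on the predictor.

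The negative results known to us concern the solution, or the description of the feasible set. Hochbaum [12] showed that approximating the solution of a nonlinear allocation problem cannot be strongly polynomial. Bajaj [1] and Nie, Ranestad, and Sturmfels [17] studied the algebraic degree of optimal solutions. Fawzi and Safey El Din [8] used that degree to bound the size of semidefinite representations. None of this excludes a fast answer to a yes or no question, and we know of no earlier superpolynomial lower bound for such an answer in the arithmetic model.

In this study, we prove two such bounds.

1. An algorithm cannot have both a polynomial number of operations and intermediate numbers of polynomial size (Theorem 3.2). This remains true if the number of operations may grow like $L^{\gamma}$, where $L$ is the bit length of the entries and $\gamma<1$.
2. Without square roots, a polynomial number of operations is impossible even with numbers of unrestricted size, provided that factoring is hard on average or the $\tau$-conjecture holds (Theorem 3.3).

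Neither result decides whether SDP feasibility is in polynomial time on a Turing machine, which can read and round digits.

We draw on several earlier ideas. The study of a computation tree at a generic boundary point is standard in algebraic complexity; see Ben-Or [2], Bürgisser, Lickteig, and Shub [5], and Shub and Smale [22]. Lemma 3.4 is an auxiliary polynomial construction of the kind used in transcendence theory [28], and it is related to the method of Bombieri and Pila [4]. The connection between factoring and polynomials with many integer roots is due to Lipton [13]. Our main observation is that the boundary of the set of feasible instances has exponential degree and yet contains many short rational points. An algorithm that keeps its numbers small at these points must produce an equation of low degree for the boundary.

Section 2 describes the problems and the model. Section 3 proves the lower bounds, and Section 4 lists open questions. Technical proofs are in the Appendix.

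## 2 Exact Decisions for SDP

Our notation is collected in Table 1.

| Symbol | Meaning |
|---|---|
| $X\succeq0$, $X\succ0$ | positive semidefinite, positive definite |
| $A\bullet B=\operatorname{tr}(AB^T)$ | inner product of matrices |
| $m$, $n$, $\nu$ | number of dual variables, matrix order, largest block order |
| $u\in\mathbb Q^N$ | the input of an algorithm |
| $\lVert P\rVert_1$ | sum of the absolute values of the coefficients of $P$ |
| $\operatorname{size}(\alpha)$ | $\deg f+\log_2\lVert f\rVert_1$, for the primitive minimal polynomial $f\in\mathbb Z[x]$ of $\alpha$ |
| length of $u$ | largest size of an entry of $u$ |

Table 1: Notation.

For a fraction $a/b$ in lowest terms, the size is $1+\log_2(|a|+|b|)$. The Mahler measure of $f$ is at most $\|f\|_1$, so

$$
\alpha\neq0,\quad \operatorname{size}(\alpha)\le S\quad\Longrightarrow\quad 2^{-S}\le|\alpha|\le2^S. \tag{1}
$$

### 2.1 Feasibility and Inactive Blocks

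We consider the SDP in dual form,

$$
\max_y\; b^Ty\quad\text{s.t.}\quad Z(y)=C-\sum_i y_iA_i\succeq0, \tag{2}
$$

with symmetric block diagonal data. The *feasibility problem* asks whether $Z(y)\succeq0$ for some real $y$.

A block is *inactive* if it is positive definite at some optimal solution. The corresponding block of every primal optimal solution is then zero, which is the situation exploited in [18]. The *inactive block problem* asks whether a designated block is inactive. For this problem, an algorithm is only required to work when the primal and the dual are both strictly feasible.

We use three families of instances.

**Family I.** Let $\nu\ge2$. The input consists of vectors $w_1,\dots,w_m\in\mathbb Q^\nu$ and a number $c$. Define

$$
Z_j(y)=\operatorname{diag}\big(w_{ji}(y-i)\big)_{i=1}^{\nu}-w_jw_j^T,
\qquad
\pi_j(y)=\Big(1-\sum_{i=1}^\nu\frac{w_{ji}}{y-i}\Big)\prod_{i=1}^\nu(y-i).
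$$

The map $w_j\mapsto\pi_j$ is an affine bijection onto the monic polynomials of degree $\nu$, with inverse

$$
w_{ji}=-\pi_j(i)\Big/\prod_{l\ne i}(i-l). \tag{3}
$$

Suppose that $w_j>0$. By a Schur complement, $Z_j(y)\succeq0$ if and only if $y>\nu$ and $\sum_iw_{ji}/(y-i)\le1$. This is equivalent to $y\ge\theta_j$, where $\theta_j$ is the largest root of $\pi_j$.

The answer for Family I is "yes" if $w>0$ and $\sum_j\theta_j\le c$. When $w>0$, this is the feasibility of

$$
Z_j(y_j)\succeq0\quad(j=1,\dots,m),\qquad c-\sum_jy_j\ge0. \tag{4}
$$

Now consider, again with $w>0$,

$$
\max\;-y_0\quad\text{s.t.}\quad Z_j(y_j)\succeq0\quad(j=1,\dots,m),\qquad y_0-\sum_{j=1}^my_j\ge0,\qquad y_0-c\ge0. \tag{5}
$$

This problem is strictly feasible. So is its primal: give both scalar blocks the multiplier $1/2$, and take $X_j=I/(2\sum_iw_{ji})$. The optimal $y_0$ is $\max(c,\sum_j\theta_j)$. Hence the last block of (5) is inactive exactly when the answer for Family I is "no".

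**Family II.** The input is $w\in\mathbb Q^{2m}$ and $c$. The question is the feasibility of the convex quadratic system

$$
y_j^2-w_{j1}y_j+w_{j2}\le0\quad(j=1,\dots,m),\qquad\sum_jy_j\ge c. \tag{6}
$$

**Family III.** This is the feasibility problem for one dense block of order $n$ with $m$ variables.

### 2.2 The Arithmetic Model

An *algorithm* for inputs in $\mathbb Q^N$ is a rooted tree, possibly infinite, with four kinds of nodes.

- A *computation node* creates a number. It loads an input entry, $0$, or $1$, or it applies $+,-,\times,\div$ to earlier numbers, or it takes the square root of an earlier nonnegative number. Division by zero never occurs.
- A *test node* branches three ways on the sign of an earlier number.
- A *coin node* branches two ways with equal probabilities.
- A *leaf* answers yes or no.

Each visited node counts as one step. The algorithm *decides* a problem if, on every input, its answer is correct with probability at least $2/3$.

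**Condition 2.1.** *There are numbers $W\ge2$, $0\le\gamma<1$, and $e\ge1$ with the following property. For every $L$, every input of length at most $L$, and all outcomes of the coins, the algorithm takes at most $WL^\gamma$ steps and creates only numbers of size at most $WL^e$.*

A few remarks explain the scope of the model.

1. A strongly polynomial algorithm, as in [24], satisfies Condition 2.1 with $\gamma=0$, a fixed $e$, and $W$ polynomial in $N$.
2. Trees for different dimensions need not be related, so our bounds also apply to nonuniform algorithms.
3. The algorithm is not given $L$, and it cannot read a numerator or denominator directly.
4. Our bounds cannot extend to $\gamma=1$. With $O(L)$ steps per entry, a tree can identify its input exactly by bisection, doubling a guess for $L$ as it goes. A leaf can then store the answer to any problem.

## 3 Lower Bounds

### 3.1 Size of the Numbers and Degree of the Boundary

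We first prove a bound for an arbitrary decision problem on $\mathbb Q^N$.

**Definition 3.1.** Let $H\ge\max(N,2)$ be an integer. A *boundary chart of height $H$ and degree $d$* consists of a polynomial map $\varphi:\mathbb C^r\to\mathbb C^N$, where $r\le H$, and a closed cube $\Omega\subset[-2^H,2^H]^r$ of side $2^{-H}$, such that:

1. the components of $\varphi$ have degree at most two and integer coefficients of modulus at most $2^H$;
2. for each rational $a\in\Omega$, every neighborhood of $\varphi(a)$ contains a rational input whose answer differs from the answer at $\varphi(a)$;
3. the Zariski closure $V$ of $\varphi(\mathbb C^r)$ is a hypersurface of degree $d$.

The hypersurface $V$ is irreducible, and we let $F$ be its irreducible equation. The graph of $\varphi$ is defined by $N$ equations of degree at most two, so $d\le2^H$ by Bézout's inequality [11].

Throughout this subsection we fix a boundary chart and an algorithm that decides the problem and satisfies Condition 2.1. Constants in $O(\cdot)$ depend only on $\gamma$ and $e$.

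Fix a path from the root to a computation node, and a polynomial map $\psi:\mathbb C^{r'}\to\mathbb C^N$ of degree at most two. Suppose that holomorphic functions $f_1,f_2,\dots$ on a connected open set satisfy the equations of the computation nodes on the path, with input $\psi(a)$, and that no divisor vanishes there. The equation of a square root node is $f_i^2=f_j$. We call the last of these functions a *branch* of the node along $\psi$.

**Lemma 3.1.** *Suppose the path has at most $T$ steps.*

1. *There are at most $2^T$ nonzero polynomials, each of degree at most $2^T$, such that every zero of every branch $g\not\equiv0$ is a zero of one of them.*
2. *Let $r'=1$, let $g$ be a branch, and let $P(t,q)$ have degree at most $\delta$ in each variable. Then $P(t,g(t))$ either vanishes identically or has at most $2\delta\,2^T$ zeros, counted with multiplicity.*

*Proof.* See Appendix. □

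Since $\gamma<1$, we can choose an integer $\ell\le(WH)^{O(1)}$ such that

$$
\ell\ge6(T+H),\qquad\text{where } T:=\lceil W(3\ell)^\gamma\rceil. \tag{7}
$$

We also set $S:=\lceil W(3\ell)^e\rceil$.

For $a\in\Omega\cap2^{-\ell}\mathbb Z^r$, the entries of $\varphi(a)$ are multiples of $4^{-\ell}$ of modulus at most $2^{5H}$. Thus $\varphi(a)$ has length at most $3\ell$. On this input, the algorithm takes at most $T$ steps and creates numbers of size at most $S$.

Consider a run on an input $u^0$. We associate with its computation nodes, in order, holomorphic germs $f_1,f_2,\dots$ at $u^0$. Call a germ *regular* if it is nonzero at $u^0$ or is identically zero. As long as the earlier germs are regular, the next one is well defined. Indeed, a divisor is nonzero at $u^0$, and the argument of a square root is either positive at $u^0$ or identically zero.

**Lemma 3.2.** *There are a point $a^0\in\Omega\cap2^{-\ell}\mathbb Z^r$ and an outcome of the coins with the following properties, where $u^0=\varphi(a^0)$.*

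1. *$\nabla F(u^0)\ne0$.*
2. *The run on $u^0$ has a first germ $Q$ that is not regular. Thus $Q(u^0)=0$ and $Q\not\equiv0$.*
3. *$Q(\varphi(a))=0$ for all $a$ near $a^0$.*

*Proof.* There are at most $3^T$ computation nodes within the first $T$ steps. Multiply together the polynomials that Lemma 3.1(1) gives for these nodes with $\psi=\varphi$. Multiply also by $(\partial F/\partial u_i)\circ\varphi$, for an $i$ that makes this polynomial nonzero. Such an $i$ exists because a nonzero derivative of $F$ cannot vanish on $V$.

By (7), the product has degree at most $12^T+2d<2^{\ell-H}$. The grid $\Omega\cap2^{-\ell}\mathbb Z^r$ has at least $2^{\ell-H}$ values in each coordinate. So the product is nonzero at some grid point $a^0$, and (1) follows.

Suppose that all germs at $u^0$ were regular for each of the finitely many outcomes of the coins. Then all inputs near $u^0$ would follow the same paths as $u^0$, and would be accepted with the same probability. This contradicts Definition 3.1(2), and proves (2).

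Finally, $Q\circ\varphi$ is a branch along $\varphi$ that vanishes at $a^0$. By the choice of $a^0$, it vanishes identically. □

We now fix $u^0$, the coins, and $Q$. Because the numbers in this run are small, the run is stable under perturbations of moderate length.

**Lemma 3.3.** *Let $\rho=2^{-(3S+2)(T+1)}$. The germ $Q$ extends holomorphically to the polydisc $\|u-u^0\|_\infty\le\rho$, where $|Q|\le1$, and it is real at real points. On every rational input $u$ in this polydisc, the algorithm with the fixed coins creates the number $Q(u)$.*

*Proof.* See Appendix. □

The next lemma shows that values of small size force an equation of low degree.

**Lemma 3.4.** *Let $\lambda\ge2$ and $\sigma\ge1$ be integers, and let $\delta=108\lambda\sigma^2$. Let $g$ be holomorphic on $|t|\le4^{-\lambda}$, real for real $t$, and satisfy $|g|\le1$. Suppose that $g(t_i)$ is algebraic of size at most $\sigma$ at each of the points $t_i=i\,16^{-\lambda}$, $1\le i\le2^\lambda$. Then there is a nonzero $P\in\mathbb Z[t,q]$, of degree at most $\delta$ in each variable, such that $P(t_i,g(t_i))=0$ for all $i$.*

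*Proof.* See Appendix. □

Choose an integer $\lambda\ge\max(\ell,(3S+2)(T+1))$, and define

$$
\sigma:=\lceil W(5\lambda)^e\rceil,\qquad\delta:=108\lambda\sigma^2,\qquad K:=2\delta\,2^T.
$$

We require that

$$
2^\lambda>K(\delta+1)^2. \tag{8}
$$

Since $T\le\lambda/6$ and $W\le\lambda$, this holds as soon as $\lambda$ exceeds a constant depending on $e$. We can therefore arrange that

$$
\delta\le(WH)^{O(1)}. \tag{9}
$$

**Lemma 3.5.** *For each $v\in\{1,\dots,2^\lambda\}^N$, the functions $t^iQ(u^0+tv)^j$, $0\le i,j\le\delta$, are linearly dependent.*

*Proof.* Let $g(t)=Q(u^0+tv)$. If $|t|\le4^{-\lambda}$, then $\|tv\|_\infty\le2^{-\lambda}\le\rho$, so Lemma 3.3 applies.

The entries of $u^0+t_iv$ are multiples of $16^{-\lambda}$ of modulus at most $2^{5H}+1$. This input therefore has length at most $5\lambda$. By Lemma 3.3 and Condition 2.1, $g(t_i)$ has size at most $\sigma$.

Lemma 3.4 gives a nonzero $P$ for which $P(t,g(t))$ has at least $2^\lambda>K$ zeros. By Lemma 3.1(2), this function vanishes identically. □

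We can now bound the degree of the boundary.

**Theorem 3.1.** *Suppose that a decision problem has a boundary chart of height $H$ and degree $d$, and that it is decided by an algorithm satisfying Condition 2.1. Then*

$$
d\le(WH)^\kappa,
$$

*where $\kappa$ depends only on $\gamma$ and $e$.*

*Proof.* By (9), it suffices to show that $d\le\delta+1$.

First, we combine the relations on individual lines. Let $\mathcal M(v)$ be the matrix whose entry in row $k\in\{0,\dots,K\}$ and column $(i,j)\in\{0,\dots,\delta\}^2$ is the coefficient of $t^k$ in $t^iQ(u^0+tv)^j$. Each entry is a polynomial in $v$ of degree at most $K$.

By Lemma 3.5, every minor of order $(\delta+1)^2$ vanishes on $\{1,\dots,2^\lambda\}^N$. By (8), it vanishes identically. Hence $\mathcal M(v)$ has a nonzero kernel vector with entries in $\mathbb C[v]$.

This vector is a nonzero polynomial $P(v;t,q)$, of degree at most $\delta$ in $t$ and in $q$, for which $P(v;t,Q(u^0+tv))$ vanishes at $t=0$ to order greater than $K$. Applying Lemma 3.1(2) for each $v\in\mathbb C^N$ gives

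$$
P\big(v;t,Q(u^0+tv)\big)\equiv0. \tag{10}
$$

Next, we eliminate $t$. Give the entries of $v$ weight $1$, give $t$ weight $-1$, and give $q$ weight $0$. Every term of the series $Q(u^0+tv)$ has weight zero. So each weighted homogeneous component of $P$ satisfies (10).

Choose a nonzero component, of weight $\omega$, and set $t=1$. Different powers of $t$ in this component multiply different degrees in $v$. We therefore obtain a nonzero polynomial $\widetilde P(v,q)$ with

$$
\widetilde P\big(v,Q(u^0+v)\big)\equiv0,
$$

all of whose monomials have degree in $v$ between $\omega$ and $\omega+\delta$.

Since $Q\not\equiv0$, we may divide $\widetilde P$ by a power of $q$ and assume that $D(v):=\widetilde P(v,0)$ is nonzero. By Lemma 3.2(3), $D(\varphi(a)-u^0)=0$ near $a^0$, and hence for all $a$. It follows that $F(u^0+v)$ divides $D(v)$.

Finally, define the *spread* of a nonzero polynomial as the largest degree of its monomials minus the smallest. Spread is nonnegative and additive under multiplication. The spread of $D$ is at most $\delta$. By Lemma 3.2(1), the spread of $F(u^0+v)$ is $d-1$. Thus $d-1\le\delta$. □

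### 3.2 No Strongly Polynomial Algorithm

It remains to find charts of large degree.

**Lemma 3.6.** *Family I has a boundary chart of height $(m\nu)^{O(1)}$ and degree at least $\nu^m$. Family II has one of height $O(m)$ and degree at least $2^m$.*

*Proof.* For Family I, take parameters $y_j$ and $z_{ji}$ for $i<\nu$, and put $z_{j\nu}=1-\sum_{i<\nu}z_{ji}$. Define $\varphi$ by

$$
w_{ji}=(y_j-i)z_{ji},\qquad c=\sum_jy_j.
$$

Choose $\Omega$ inside the box $\nu+1\le y_j\le\nu+2$, $\;1/(2\nu)\le z_{ji}\le1/\nu$ for $i<\nu$. There $w>0$ and $\theta_j=y_j$. The answer is "yes", and it becomes "no" if $c$ is decreased.

For all complex parameters, $y_j$ is a root of $\pi_j$. So the image of $\varphi$ lies in the zero set of $\prod(c-\xi_1-\dots-\xi_m)$, where the product runs over all choices of roots $\xi_j$ of $\pi_j$. By symmetry this product is a polynomial in $(w,c)$, and it is monic in $c$.

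Conversely, suppose that no $w_{ji}$ is zero. By (3), no root of $\pi_j$ lies in $\{1,\dots,\nu\}$. Every choice of roots then gives a point of the image, with $y_j=\xi_j$ and $z_{ji}=w_{ji}/(\xi_j-i)$. Hence $V$ is a hypersurface. For general $w$ the $\nu^m$ sums of roots are distinct, so a line parallel to the $c$-axis meets $V$ in exactly $\nu^m$ points. Thus $d\ge\nu^m$.

For Family II, take $w_{j1}=a_{j1}+a_{j2}$, $\;w_{j2}=a_{j1}a_{j2}$, and $c=\sum_ja_{j2}$, on a cube where $a_{j1}<a_{j2}$. System (6) is feasible, and it becomes infeasible if $c$ is increased. The degree is bounded in the same way. □

**Lemma 3.7.** *Let $2\le s<n$ and $m=s(s+1)/2-1$. Then Family III has a boundary chart of height $n^{O(1)}$ and degree at least $(n/4s)^{m+1}$.*

*Proof.* See Appendix. □

**Theorem 3.2.** *For each $\gamma\in[0,1)$ and $e\ge1$ there is an $\eta>0$ such that the following statements hold for every algorithm satisfying Condition 2.1.*

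1. *Let $\nu\ge2$. Suppose that the algorithm decides feasibility for $m$ variables and $m+1$ blocks of order at most $\nu$, or that it decides the inactive block problem for $m+1$ variables and $m+2$ such blocks. Then*
$$
W\ge\frac{\nu^{\eta m}}{m\nu}.
$$
2. *If it decides feasibility for $m$ convex quadratic inequalities and one linear inequality in $m$ variables, then $W\ge2^{\eta m}/m$.*
3. *If it decides feasibility for one block of order $n$ with $m$ variables, where $2\le m\le n^2/128$, then*
$$
W\ge\frac1n\Big(\frac{n^2}{64m}\Big)^{\eta m}.
$$

*In particular, none of these problems has a strongly polynomial algorithm in the model of Section 2.2.*

*Proof.* In case 1, we decide Family I by testing $w>0$, forming the data of (4) or (5), and running the given algorithm. This adds $(m\nu)^{O(1)}$ steps, and the new data have length $O(L+\log\nu)$. So Condition 2.1 holds with $W$ replaced by $W(m\nu)^{O(1)}$. Theorem 3.1 and Lemma 3.6 give $\nu^m\le(Wm\nu)^{O(1)}$.

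Case 2 follows in the same way from Family II.

In case 3, let $s$ be the largest integer with $s(s+1)/2\le m+1$, and set the unused matrices $A_i$ to zero. Then $2\le s\le2\sqrt m<n$ and $s(s+1)/2\ge m/2$. By Lemma 3.7,

$$
d\ge\Big(\frac{n}{8\sqrt m}\Big)^{m/2}=\Big(\frac{n^2}{64m}\Big)^{m/4},
$$

and Theorem 3.1 completes the proof. □

The known upper bounds have the same form. For $m+1$ blocks of order $\nu$, Renegar's method [21], applied to the coefficients of the characteristic polynomials, costs $(m\nu)^{O(m)}$. So case 1 has the right exponent, up to a constant factor, when $\nu\ge m^\varepsilon$ for a fixed $\varepsilon>0$.

Case 3 matches the bound $n^{O(m)}$ of [19] in the same sense when $m\le n^{2-\varepsilon}$. For $m=\lfloor n^2/128\rfloor$, it gives $2^{\Omega(n^2)}$.

### 3.3 Lower Bound on the Number of Operations

Theorem 3.2 leaves open an algorithm that takes few steps on very large numbers. We exclude this under either of two assumptions.

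**Assumption 3.1** (Factoring is hard on average)**.** *For every polynomial size family of Boolean circuits and all sufficiently large $k$, the $k$-th circuit factors the product of two independent, uniformly random primes below $2^k$ with probability less than $1/4$.*

**Assumption 3.2** (The $\tau$-conjecture [22])**.** *There is a constant $\kappa_0$ such that a nonzero polynomial in $\mathbb Z[c]$, computed from $1$ and $c$ by $\tau$ additions, subtractions, and multiplications, has at most $(1+\tau)^{\kappa_0}$ integer roots.*

In this subsection, algorithms have no square root nodes. They may load real constants from a fixed finite set that is the same for all dimensions, as in [3]. Constants in $O(\cdot)$ may depend on this set. A *program* is a sequence of additions, subtractions, and multiplications that starts from $1$ and the variables. For Family II we put $\nu=2$.

**Lemma 3.8.** *Suppose that such an algorithm decides Family I or Family II in at most $T$ steps on all rational inputs. Then a program of length $\tau=O(T)+(m\nu)^{O(1)}$ computes a nonzero polynomial $G\in\mathbb Z[x,a,c]$ that is divisible by each of the $\nu^m$ linear forms*

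$$
c-a_{1i_1}-\dots-a_{mi_m},\qquad1\le i_1,\dots,i_m\le\nu. \tag{11}
$$

*Here $a=(a_{ji})$, and $x$ is a list of $O(1)$ further variables.*

*Proof.* For Family I, define $w(a)$ by (3) with $\pi_j(y)=\prod_i(y-a_{ji})$. For Family II, let $w_{j1}=a_{j1}+a_{j2}$ and $w_{j2}=a_{j1}a_{j2}$. Restrict $a$ to the open box $i<a_{ji}<i+1$. Counting signs in (3) shows that $w(a)>0$ there. In both families, the answer changes across the hyperplane

$$
\Pi=\Big\{(a,c):\;c=\sum_ja_{j\nu}\Big\}.
$$

Represent each number in the tree by a numerator and a denominator, updated by the usual rules without cancellation. These are polynomials in $(a,c)$. Along each path, they are computed from the variables and constants by $O(T)+(m\nu)^{O(1)}$ ring operations. A denominator does not vanish at an input that reaches its node. Like $w(a)$, all these polynomials are symmetric in $a_{j1},\dots,a_{j\nu}$ for each $j$.

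There are finitely many numerators. Choose a rational point of $\Pi$, with $a$ in the box, at which a numerator vanishes only if it vanishes on all of $\Pi$.

The acceptance probability is not constant near this point. Hence some run at the point creates a number whose numerator $G$ is zero there but is not the zero polynomial. Then $G$ vanishes on $\Pi$. By symmetry it vanishes on every hyperplane defined by a form (11). If the only constants are $0$ and $1$, the proof is complete, because these forms are monic in $c$.

Otherwise, the constants lie in a field $\mathbb Q(x)(\alpha)$, where the entries of $x$ are algebraically independent and $\alpha$ is integral over $\mathbb Z[x]$. We may take all numerators and denominators to have coefficients in $\mathbb Z[x][\alpha]$, which is a free $\mathbb Z[x]$-module of fixed rank. Computing in coordinates costs a constant factor. Each coordinate of $G$ vanishes on the same hyperplanes, since they are defined over $\mathbb Z$. We replace $G$ by a nonzero coordinate. □

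**Theorem 3.3.** *Consider algorithms without square roots for the problems in cases 1 and 2 of Theorem 3.2, with $\nu=2$ in case 2. Suppose that they take at most $T$ steps on all rational inputs of the given dimensions, with no restriction on the size of the numbers.*

1. *Under Assumption 3.1, $T$ is not bounded by a polynomial in $m$, even for $\nu=2$.*
2. *Under Assumption 3.2, $T\ge\nu^{\eta m}/(m\nu)$ for a constant $\eta>0$.*

*Proof.* As in Theorem 3.2, the algorithm yields one for Family I or II. Let $G$ and $\tau$ be given by Lemma 3.8. Note that $\nu^m\le\deg G\le2^\tau$.

First, we prove 2. Multiply the leading coefficient of $G$ in $c$ by all differences of two distinct forms (11). The result is a nonzero polynomial in $(x,a)$ of degree at most $2^\tau+4^\tau$. So it is nonzero at an integer point with coordinates in $[1,4^{\tau+1}]$. Each coordinate can be computed from $1$ by $O(\tau)$ operations.

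Substituting this point into $G$ gives a nonzero polynomial in $c$ with $\nu^m$ distinct integer roots and a program of length $O(m\nu\tau)$. By Assumption 3.2, $\nu^m\le(Tm\nu)^{O(1)}$.

Next, we prove 1. Let $\nu=2$, and suppose that $\tau$ is polynomial in $m$. Choose all variables independently and uniformly from $\{1,\dots,2^R\}$, where $R=\tau+2m+10$. Let $M$ be the value of $G$. By the Schwartz–Zippel lemma, $M=0$ with probability at most $2^{-10}$.

Fix a prime $p<2^{m-6}$. If $(a,c)$ were exactly uniform modulo $p$, each form (11) would vanish modulo $p$ with probability $1/p$. These $2^m$ events would be pairwise independent, because any two of the forms are linearly independent modulo $p$. By Chebyshev's inequality, the probability that none occurs would be at most $p/2^m\le1/64$.

The actual residues are within total variation distance $(2m+1)p/2^R\le1/64$ of uniform. Since each form divides $G$, the prime $p$ fails to divide $M$ with probability at most $1/32$.

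Let $\beta_k$ be the fraction of the primes below $2^k$ that divide $M$. By Markov's inequality, $\beta_{m-6}<3/4$ with probability at most $1/8$. We can therefore fix a point at which $M\ne0$ and $\beta_{m-6}\ge3/4$.

Because $M\neq0$, we have $\beta_k\to0$ as $k\to\infty$. Let $k>m-6$ be the first index with $\beta_k<3/4$. For large $m$, at least a third of the primes below $2^k$ are below $2^{k-1}$, by the prime number theorem. Thus

$$
1/4\le\beta_k<3/4.
$$

For independent random primes $p,p'<2^k$, exactly one divides $M$ with probability $2\beta_k(1-\beta_k)\ge3/8$. In that event, $\gcd(M,pp')$ is a proper factor of $pp'$.

A Boolean circuit can evaluate the program for $M$ modulo $pp'$ and compute this gcd. Its size is polynomial in $k$, since $m<k+6$. Letting $m$ grow produces infinitely many such $k$, contrary to Assumption 3.1. □

**Corollary 3.1.** *Under either Assumption 3.1 or Assumption 3.2, feasibility for SDP, for second-order cone programs, and for convex quadratic inequalities is not in $\mathrm P_{\mathbb R}$. Consequently, $\mathrm P_{\mathbb R}\ne\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$.*

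*Proof.* A polynomial time machine in the model of [3] unfolds into trees of polynomial depth with a fixed set of constants. A semidefinite block of order two is a second-order cone constraint. So Theorem 3.3 applies to all three problems. The last statement follows from [20]. □

## 4 Conclusions

We showed that neither feasibility nor the identification of inactive blocks is strongly polynomial for block diagonal SDP. Under either of two established hardness assumptions, no algorithm using rational operations and comparisons has a polynomial operation count that is independent of the data. The hard instances have only $m+1$ or $m+2$ blocks. Constraint reduction can lower the cost of a large number of blocks, but the problem that remains is already hard to decide exactly. In particular, no termination rule added to an interior point method can make it a strongly polynomial exact method.

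Several questions remain. Our proofs use rational inputs that lie very close to one another. They do not apply to algorithms that accept only integer data or are told the bit length, and the complexity on a Turing machine is not settled here. Theorem 3.3 does not cover square roots or eigenvalue computations. With square roots at unit cost and numbers of unrestricted size, Family II is easy, and it would be interesting to know whether Family III stays hard. Finally, for $m$ of order $n^2$ there is a gap between our bound $2^{\Omega(n^2)}$ and the bound $n^{O(n^2)}$ of [19].

## A Appendix: Proofs

We use Bézout's inequality in the following form [11]. If an algebraic set is defined by at most $T$ equations of degree at most two, then the degrees of its irreducible components sum to at most $2^T$. We also use the fact that taking the closure of a linear projection does not increase degree.

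*Proof of Lemma 3.1.* Introduce a variable $f_i$ for each computation node on the path. Write a division as $f_if_l=f_j$ and a square root as $f_i^2=f_j$. This gives at most $T$ equations of degree at most two in $(a,f)$.

The graph of the functions that define a branch $g$ is a connected complex manifold of dimension $r'$. It therefore lies in one irreducible component $Y$ of the solution set. On the nonempty open part of $Y$ where no divisor vanishes, each $a$ has finitely many preimages. Thus $\dim Y=r'$.

Project $Y$ onto $a$ and the last variable. The closure of the image is an irreducible hypersurface $R(a,q)=0$ of degree at most $2^T$, and $R(a,g(a))\equiv0$. There are at most $2^T$ possibilities for $R$.

If $g\not\equiv0$, then $R$ is not a multiple of $q$, since $R$ is irreducible. So $R(a,0)$ is a nonzero polynomial, and it vanishes at the zeros of $g$. This proves (1).

For (2), note that $R$ has positive degree in $q$. If $R$ divides $P$, then $P(t,g(t))\equiv0$. Otherwise, the resultant of $R$ and $P$ with respect to $q$ is a nonzero polynomial in $t$ of degree at most $2\delta\,2^T$. It has the form $AR+BP$ with polynomials $A$ and $B$. Substituting $q=g(t)$ shows that it is a holomorphic multiple of $P(t,g(t))$, which bounds the number of zeros. □

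*Proof of Lemma 3.3.* Let $\Lambda=2^S$. By (1), every nonzero number in the run on $u^0$ has modulus in $[1/\Lambda,\Lambda]$. We show by induction that the $i$-th germ, up to and including $Q$, extends to the polydisc and satisfies

$$
|f_i(u)-f_i(u^0)|\le(4\Lambda^3)^i\rho. \tag{12}
$$

For $i\le T$, the right-hand side is at most $1/(4\Lambda^3)$.

The claim is clear for a load, and for a germ that is identically zero. Otherwise, suppose that the operands move by at most $\varepsilon\le1/(2\Lambda)$.

- A sum or difference moves by at most $2\varepsilon$.
- A product moves by at most $3\Lambda\varepsilon$.
- A divisor keeps modulus at least $1/(2\Lambda)$, so a quotient moves by at most $4\Lambda^3\varepsilon$.
- A positive argument $z_0$ of a square root stays in the right half plane. The principal root is holomorphic there and moves by at most $\varepsilon/\sqrt{z_0}\le\Lambda\varepsilon$.

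This proves (12). In particular $|Q|\le1$, since $Q(u^0)=0$.

At real points all these functions are real. By (12), each function before $Q$ that is nonzero at $u^0$ keeps its sign. The other functions before $Q$ are identically zero. So every test before $Q$ has the same outcome as at $u^0$, and the algorithm creates $Q(u)$. □

*Proof of Lemma 3.4.* Put $E=6\lambda\sigma\delta$ and $J=9\sigma\delta$. Let $P$ have degree at most $\delta$ in each variable and integer coefficients of modulus at most $2^\delta$. Then $\|P\|_1\le2^{3\delta}$. With $z=4^\lambda t$, write

$$
P(t,g(t))=\sum_{k\ge0}G_kz^k.
$$

The $G_k$ are real and depend linearly on $P$. By Cauchy's estimate, $|G_k|\le2^{3\delta}$.

First, we choose $P$. Divide $[-2^{3\delta},2^{3\delta}]$ into $2^{3\delta+E+3}\le2^{2E}$ intervals of length $2^{-E-2}$. The vector $(G_0,\dots,G_{J-1})$ then falls into one of at most $2^{2EJ}=2^{\delta^3}$ boxes. There are more than $2^{\delta^3}$ polynomials with coefficients in $\{0,\dots,2^\delta\}$. Subtracting two that fall in the same box gives a nonzero $P$ with $|G_k|\le2^{-E-2}$ for $k<J$.

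At $t=t_i$ we have $|z|\le2^{-\lambda}\le1/4$. Therefore

$$
|P(t_i,g(t_i))|\le2^{-E-1}+2^{3\delta+1-\lambda J}<2^{-E}. \tag{13}
$$

Next, we show that this value is zero. Let $\alpha=g(t_i)$ have primitive minimal polynomial $f$, and put $P^*(q)=16^{\lambda\delta}P(t_i,q)$. Then $P^*\in\mathbb Z[q]$ and $\|P^*\|_1\le2^{(4\lambda+3)\delta}$.

If $P^*(\alpha)\ne0$, the resultant of $f$ and $P^*$ is a nonzero integer. Expand it as a product over the roots of $f$. Since $f$ has degree at most $\sigma$ and Mahler measure at most $2^\sigma$,

$$
1\le|P^*(\alpha)|\;\|P^*\|_1^{\sigma-1}\,2^{\sigma\delta}.
$$

Hence $|P(t_i,\alpha)|\ge2^{-(4\lambda+4)\sigma\delta}\ge2^{-E}$, where we used $\lambda\ge2$. This contradicts (13). □

For the last proof we need two classical facts.

First, the complex symmetric $n\times n$ matrices of rank at most $n-s$ are exactly the products $BB^T$ with $B$ of size $n\times(n-s)$. They form an irreducible cone $\mathcal D$ of codimension $s(s+1)/2$. By Harris and Tu [10], its degree is

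$$
\Delta=\prod_{j=0}^{s-1}\binom{n+j}{s-j}\Big/\binom{2j+1}{j}. \tag{14}
$$

Second, let $\mathcal D$ be a nonzero irreducible cone of codimension $m+1$ and degree $\Delta$. The $(m+1)$-tuples of vectors that have a nontrivial linear combination in $\mathcal D$ form an irreducible hypersurface. Its equation is the Chow form, which has degree $\Delta$ in each vector [9, Chapter 3].

*Proof of Lemma 3.7.* Take as parameters a matrix $B$ of size $n\times(n-s)$, a vector $y\in\mathbb C^m$, and symmetric matrices $A_1,\dots,A_m$. Define

$$
\varphi(B,y,A)=(C,A_1,\dots,A_m),\qquad C=BB^T+\sum_iy_iA_i.
$$

The image consists of the tuples that have a combination in $\mathcal D$ with a nonzero coefficient on $C$. These tuples are dense in the Chow hypersurface of $\mathcal D$. So $V$ is that hypersurface, and $d\ge\Delta$.

In (14), use $\binom{n+j}{s-j}\ge(n/s)^{s-j}$ and $\binom{2j+1}{j}\le4^j$. Since $\sum_j(s-j)=m+1$ and $\sum_jj\le m+1$, we obtain $\Delta\ge(n/4s)^{m+1}$.

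It remains to choose $\Omega$. Let $\bar A_1,\dots,\bar A_m$ be a basis, with entries in $\{0,\pm1\}$, of the symmetric $s\times s$ matrices of trace zero. Center $\Omega$ at the point

$$
B=\begin{bmatrix}I\\0\end{bmatrix},\qquad y=0,\qquad A_i=\begin{bmatrix}0&0\\0&\bar A_i\end{bmatrix}.
$$

For nearby real parameters, let $B_1$ be the upper square block of $B$ and $B_2$ the lower block. Put

$$
U=\begin{bmatrix}-B_1^{-T}B_2^T\\ I\end{bmatrix},\qquad\text{so that } B^TU=0.
$$

Consider the following square linear system for a symmetric $s\times s$ matrix $Y$:

$$
(U^TA_iU)\bullet Y=0\quad(i=1,\dots,m),\qquad\operatorname{tr}Y=s.
$$

At the center of $\Omega$, the solution is $Y=I$. The coefficient matrix there is nonsingular, with integer entries of modulus at most two. By Cramer's rule, its inverse has norm $2^{O(m\log m)}$.

Over $\Omega$, the coefficients change by at most $n^{O(1)}2^{-H}$. Thus, for a suitable $H=n^{O(1)}$, the system has a solution $Y\succ0$ at every point of $\Omega$.

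The matrix $X=UYU^T$ is nonzero and positive semidefinite. It satisfies $A_i\bullet X=0$ for all $i$, and $C\bullet X=0$. The instance $(C,A)$ is feasible, since $Z(y)=BB^T$. On the other hand, for every $\varepsilon>0$ and every $y'$,

$$
\Big(C-\varepsilon I-\sum_iy_i'A_i\Big)\bullet X=-\varepsilon\operatorname{tr}X<0.
$$

So $(C-\varepsilon I,A)$ is infeasible, and Definition 3.1(2) holds. □
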